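# Sharp Limits on the Adaptivity Gain of Dynamic Ranked Retrieval

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far a dynamic ranking can outperform the best static ranking when user feedback is noisy. Relevance is binary and may be arbitrarily correlated, the measure is modular, and each user action is an independent signal of the current result's relevance. We bound the performance of every ranking tree by convolving the marginal relevances with a kernel that depends only on user behavior. For rank-biased precision with persistence $\gamma$, the largest possible ratio of dynamic to static performance is exactly $\exp(\sum_{n\ge1}\gamma^n\Delta_n/n)$. Here $\Delta_n$ is the total variation distance between $n$ responses to relevant results and $n$ responses to non-relevant ones. For Prec@k, DCG@k and nDCG@k with fixed symmetric click noise $\epsilon<1/2$, the largest ratio is asymptotic to $k(1-2\epsilon)^2/(1-\epsilon+\sqrt{\epsilon(1-\epsilon)})$. Myopic dynamic ranking approaches both limits on suitable queries.

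### Categories and Subject Descriptors

H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

### General Terms

Algorithms, Theory

### Keywords

Dynamic Ranking, Adaptivity Gap, Click Noise, Random Walks

## 1. INTRODUCTION

A search engine that reacts to clicks can serve an ambiguous query better than any fixed list. Brandt et al. [3] modeled such an engine as a ranking tree and proved that, for modular measures, their algorithm DynamicMyopic never loses to the best static ranking. They also plotted the adaptivity gain against click noise on two TREC datasets. The curves decline gradually and reach zero when clicks become random.

In this paper, we ask how high such a curve can be. Given only how reliably users click, what is the largest factor by which any tree, on any query, can beat the best static ranking?

Consider users who expand a relevant result 75% of the time and a non-relevant result 25% of the time. We will show that the supremum of this factor, for rank-biased precision with persistence 0.8, is $2.535\ldots$. No pattern of overlap among intents and no amount of planning can exceed it.

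We make four contributions, all for binary relevance and conditionally independent user actions.

- First, we bound every tree, under every modular measure, using only the marginal relevances and a *feedback kernel* (Theorem 1). On one simple family of queries, DynamicMyopic meets the bound at all ranks simultaneously (Theorem 2).
- Second, we find the exact worst-case ratio for every summable log-convex rank discount (Theorem 3). For these discounts, missed clicks and spurious clicks turn out to be interchangeable.
- Third, we determine the ratio for Prec@k within a factor of two, for every $k$ and every policy in the model (Corollary 1).
- Fourth, for the symmetric noise model of [3], we find the exact leading constant for Prec@k, DCG@k and nDCG@k as $k\to\infty$ (Theorems 4 and 5).

## 2. RELATED WORK

Our question comes from interactive retrieval, and our tools come from sequential analysis.

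**Dynamic Retrieval.** The model and the algorithms StaticMyopic and DynamicMyopic are due to [3]. Later work gave approximation guarantees for two-level rankings [15] and optimized feedback across result pages [8]. These papers construct good rankings, whereas we bound all of them.

**Adaptivity Gaps.** For independent items, adaptivity is worth only a constant factor in broad classes of probing problems [2]. With correlated items and noiseless clicks, maximizing Prec@k is Bayesian active search [6]. The closest result we know is the batch adaptivity gap of Jiang et al. [7], which gives a ratio of $\Omega(k/\log k)$ between sequential and one-shot selection. We obtain $(1-o(1))k$ in that case. We are not aware of earlier sharp bounds under noise.

**Sequential Search.** The myopic rule is optimal for a bandit with exactly one good arm [5, 16]. Related rules, based on Page's CUSUM statistic [14], are optimal for finding a good source among independent ones [11, 4]. The queries in Theorem 2 are bandits with one good arm, so the optimality of DynamicMyopic on them is known. What is new is that they are extremal among all correlated distributions.

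We borrow several ideas. Comparison with an uninformative environment is standard in bandit lower bounds [1], and charging a break-even price for each observation follows Weber [18]. Spitzer's identity [17] and related fluctuation theory have been applied to bandits before [10, 9]. The limit of our kernel is Lorden's L-number [12].

## 3. THE ADAPTIVITY RATIO

Fix a query with a finite candidate set $\mathcal D$. The user's relevance profile $r\in\{0,1\}^{\mathcal D}$ is drawn from an arbitrary distribution $P$.

An *interaction policy* $\pi=(Q_0,Q_1)$ is a pair of distributions on a finite set of actions. On seeing document $d$, the user draws a fresh action from $Q_{r_d}$. In the policy $\pi_\epsilon$ of [3], the actions are "expand" and "skip", with $Q_1(\text{expand})=1-\epsilon$ and $Q_0(\text{expand})=\epsilon$.

A *ranking tree* $\Psi$ chooses the document $\sigma_t$ at rank $t$ as a function of the first $t-1$ actions, and never repeats a document. We consider *modular* measures

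$$U(\sigma|r)=w_r\sum_{t=1}^{|\mathcal D|}f(t)\,r_{\sigma_t},$$

where $w_r\ge0$ and the discount $f$ is non-negative and non-increasing. A measure has *cutoff* $k$ if $f(t)=0$ for $t>k$, as Prec@k, DCG@k and nDCG@k do. Rank-biased precision (RBP) [13] has $f(t)=(1-\gamma)\gamma^{t-1}$ with $0<\gamma<1$. Among these measures, only nDCG has $w_r\ne1$.

Write $h_t=\mathbb E[w_rr_{\sigma_t}]$, so that $U(\Psi)=\sum_tf(t)h_t$. Let $u(d)=\mathbb E[w_rr_d]$, and let $u_1\ge u_2\ge\cdots$ be these values in sorted order, padded with zeros. StaticMyopic (SM) sorts by $u$. It is an optimal static ranking [3], with $U(\mathrm{SM})=\sum_tf(t)u_t$. DynamicMyopic (DM) always shows a remaining document that maximizes the conditional expectation of $w_rr_d$, breaking ties arbitrarily.

**DEFINITION 1.** *The **adaptivity ratio** $\rho(U,\pi)$ is the supremum of $U(\Psi)/U(\mathrm{SM})$ over all candidate sets, all $P$ with $U(\mathrm{SM})>0$, and all trees $\Psi$.*

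The adaptivity gain of [3] is therefore at most $(\rho-1)\,U(\mathrm{SM})$, and no smaller multiplier holds for all queries.

**DEFINITION 2.** *Let $\Delta_n$ be the total variation distance between $Q_0^{\otimes n}$ and $Q_1^{\otimes n}$. The **feedback kernel** $b_0,b_1,\ldots$ of $\pi$ is given by*

$$B(z)=\sum_{j\ge0}b_jz^j=\exp\Big(\sum_{n\ge1}\frac{\Delta_n}{n}z^n\Big).$$

*We write $a_t=b_0+\cdots+b_t$.*

Random clicks give the kernel $(1,0,0,\ldots)$, and noiseless clicks give $(1,1,1,\ldots)$. Each $b_j$ is continuous in $(Q_0,Q_1)$.

## 4. THEORETICAL ANALYSIS

We compare every user with a *null user*, who draws all actions $c_1,c_2,\ldots$ independently from $Q_0$. We write $\mathbb E_0$ for expectation under the null user, and $\mathbb E_r$ for expectation under profile $r$. When $Q_0$ and $Q_1$ have full support, let $\Lambda_t=Q_1(c_t)/Q_0(c_t)$.

### 4.1 Analyzing the Kernel

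We use Spitzer's identity [17] in the following form. If $S_n$ is a random walk whose i.i.d. steps take finitely many real values, then as formal power series

$$\sum_{t\ge0}z^t\,\mathbb E\,e^{\max(0,S_1,\ldots,S_t)}=\exp\Big(\sum_{n\ge1}\frac{z^n}{n}\,\mathbb E\,e^{\max(0,S_n)}\Big).$$

**LEMMA 1.** *(a) Suppose $Q_0$ and $Q_1$ have full support. Let $W_0=1$ and $W_t=\max(1,W_{t-1}\Lambda_t)$. Then $\mathbb E_0W_t=a_t$.*

*(b) For every policy, $1=b_0\ge b_1\ge\cdots\ge0$, and*

$$b_j\to\mathcal L:=\exp\Big(-\sum_{n\ge1}\frac{1-\Delta_n}{n}\Big).$$

PROOF. Let $L_n=\Lambda_1\cdots\Lambda_n$, with $L_0=1$. Reversing the order of the factors shows that $W_t$ has the same law as $\max_{i\le t}L_i$. Since $\mathbb E_0\max(1,L_n)=1+\Delta_n$, Spitzer's identity gives $\sum_tz^t\,\mathbb E_0W_t=B(z)/(1-z)$. This proves (a).

For (b), assume full support first, and let $\mathbb E_1$ denote expectation under i.i.d. actions from $Q_1$. For $j\ge1$, a change of measure followed by a reversal gives

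$$b_j=\mathbb E_0\big(L_j-\max_{i<j}L_i\big)^+=\mathbb E_1\big(1-\max_{i<j}L_i/L_j\big)^+=\mathbb E_1\big(1-\max_{1\le i\le j}1/L_i\big)^+.$$

This lies in $[0,1]$ and is non-increasing in $j$. Both properties extend to all policies by continuity. By Abel's theorem and monotone convergence, the limit is $\lim_{z\uparrow1}(1-z)B(z)=\mathcal L$. □

### 4.2 Analyzing Arbitrary Ranking Trees

Fix a tree and a profile $r$, and let $X_t=r_{\sigma_t}$. The next lemma says that this user can collect many relevant results only if the null user also comes across some of them.

**LEMMA 2.** *For every policy and every $K\le|\mathcal D|$,*

$$\sum_{t=1}^K\mathbb E_rX_t\le\sum_{t=1}^Ka_{K-t}\,\mathbb E_0X_t.$$

PROOF. Both sides are continuous in the policy, so we may assume full support. The likelihood ratio of the first $t$ actions under $r$, relative to the null user, is $Z_t=\prod_{s\le t}\Lambda_s^{X_s}$. Since the first $t-1$ actions determine $X_t$,

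$$\mathbb E_rX_t=\mathbb E_0[X_tZ_{t-1}].\tag{1}$$

For $v>0$, let $F_j(v)$ be the value of $\mathbb E_0W_j$ when the recursion of Lemma 1 starts from $W_0=\max(1,v)$. Each $F_j$ is non-decreasing and equals $a_j$ on $(0,1]$. Moreover $F_0(v)\ge v$, and

$$F_{j+1}(v)=\mathbb E_0F_j\big(\max(1,v)\Lambda_1\big)\ge\mathbb E_0F_j(v\Lambda_1).$$

Define $J_n(v)=\sum_{j=0}^{n-1}(F_j(v)-a_j)$. Then $J_0=0$ and $J_n(1)=0$. For $n\ge1$ we have

$$J_{n-1}(v)\le J_n(v)\tag{2}$$

and

$$v-a_{n-1}+\mathbb E_0J_{n-1}(v\Lambda_1)\le F_0(v)-a_{n-1}+\sum_{j=0}^{n-2}\big(F_{j+1}(v)-a_j\big)=J_n(v).\tag{3}$$

Condition on the first $t-1$ actions, and take $n=K-t+1$ and $v=Z_{t-1}$. Use (2) if $X_t=0$ and (3) if $X_t=1$. Taking expectations gives

$$\mathbb E_0\big[X_t(Z_{t-1}-a_{K-t})\big]+\mathbb E_0J_{K-t}(Z_t)\le\mathbb E_0J_{K-t+1}(Z_{t-1}).$$

Summing over $t$ yields $\sum_t\mathbb E_0[X_t(Z_{t-1}-a_{K-t})]\le J_K(1)=0$. By (1), this is the claim. □

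**THEOREM 1.** *For every policy, modular measure, distribution $P$ and tree $\Psi$,*

$$U(\Psi)\le\sum_{t\ge1}g(t)\,u_t,\qquad\text{where}\quad g(t)=\sum_{j\ge0}b_j\,f(t+j).$$

PROOF. Multiply the inequality of Lemma 2 by $P(r)w_r$ and sum over $r$. The null user's path does not depend on $r$, so

$$\sum_{t\le K}h_t\le\mathbb E_0\sum_{t\le K}a_{K-t}\,u(\sigma_t)\le\sum_{t\le K}a_{K-t}\,u_t.$$

The second inequality holds because a path consists of distinct documents and $a_{K-t}$ is non-negative and non-increasing in $t$.

Set $f(t)=0$ for $t>|\mathcal D|$, which leaves $U(\Psi)$ unchanged and can only decrease $g$. Multiply the display by $f(K)-f(K+1)\ge0$ and sum over $K$. The left side becomes $U(\Psi)$. The coefficient of $u_t$ on the right becomes

$$\sum_{K\ge t}\big(f(K)-f(K+1)\big)a_{K-t}=g(t).\qquad\square$$

### 4.3 Analyzing DynamicMyopic

The *flat query of size $k$* has $k$ equally likely intents. Each intent has $k$ relevant documents, and no document is relevant to two intents.

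**THEOREM 2.** *On the flat query of size $k$ with $w\equiv1$, under every policy, DynamicMyopic has $h_t=a_{t-1}/k$ for all $t\le k$. It therefore meets the bound of Theorem 1 with equality for every discount with cutoff at most $k$.*

PROOF. For a sequence of $t<k$ actions, let $q_t=\prod_{s\le t}Q_0(c_s)$. Let $V_t$ be the largest probability that any intent assigns to this sequence. Every intent still has an unseen document, so DM next shows a document of an intent that attains $V_t$. Hence

$$h_{t+1}=\frac1k\sum_{c_1,\ldots,c_t}V_t.$$

We claim that at most one intent assigns probability above $q_t$, and that

$$V_0=1,\qquad V_t=\max\big(q_t,\;V_{t-1}Q_1(c_t)\big).$$

By induction, every intent other than the one selected at rank $t$ had probability at most $q_{t-1}$, and now has at most $q_t$. The selected intent now has $V_{t-1}Q_1(c_t)$. Since $t<k$, some intent has never been selected, and it has exactly $q_t$. This proves the claim.

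With full support, $V_t=q_tW_t$, so $\sum V_t=a_t$ by Lemma 1. The recursion is continuous in the policy, so this identity holds for all policies. Finally, $u_t=1/k$ for $t\le k$, and $\sum_tg(t)=\sum_tf(t)a_{t-1}$. □

A positive discount is *log-convex* if $f(t+1)/f(t)$ is non-decreasing. Geometric and power-law discounts are examples.

**THEOREM 3.** *Let $w\equiv1$, and let $f$ be positive, summable and log-convex. For every policy,*

$$\rho(U,\pi)=\frac{\sum_tf(t)\,a_{t-1}}{\sum_tf(t)},$$

*and DynamicMyopic approaches this value on flat queries. In particular,*

$$\rho(\mathrm{RBP},\pi)=\exp\Big(\sum_{n\ge1}\frac{\gamma^n}{n}\Delta_n\Big).$$

PROOF. Call the claimed value $R$, so that $R=\sum_tg(t)/\sum_tf(t)$. On the flat query of size $k$, Theorem 2 gives $U(\mathrm{DM})\ge\frac1k\sum_{t\le k}f(t)a_{t-1}$, while $U(\mathrm{SM})\le\frac1k\sum_tf(t)$. Letting $k\to\infty$ shows that $\rho\ge R$.

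Conversely, suppose $R<\infty$. Log-convexity makes $g(t)/f(t)=\sum_jb_jf(t+j)/f(t)$ non-decreasing in $t$. Hence $\sum_{t\le K}g(t)\le R\sum_{t\le K}f(t)$ for every $K$. Multiplying by $u_K-u_{K+1}\ge0$ and summing gives $\sum_tg(t)u_t\le R\,U(\mathrm{SM})$. Theorem 1 now gives $\rho\le R$.

For RBP, $R=(1-\gamma)\sum_ta_t\gamma^t=B(\gamma)$. □

**OBSERVATION 1.** *Suppose users skip relevant results with probability $\eta_1$ and expand non-relevant ones with probability $\eta_0$. For the measures of Theorem 3, exchanging $\eta_0$ and $\eta_1$ leaves the adaptivity ratio unchanged.*

The exchange swaps $Q_0$ with $Q_1$ and renames the two actions, which preserves every $\Delta_n$. This holds even though almost all documents in the extremal queries are non-relevant to any given user.

**COROLLARY 1.** *For every policy, every modular measure with cutoff $k$ has $\rho\le a_{k-1}$. For Prec@k,*

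$$\tfrac12(1+a_{k-1})\le\rho\le a_{k-1},$$

*and $a_{k-1}/k\to\mathcal L$ as $k\to\infty$.*

PROOF. The upper bound follows from $g(t)\le a_{k-1}f(t)$. For Prec@k, Theorem 2 gives $\rho\ge\frac1k\sum_{t<k}a_t$. By Lemma 1(b), the sequence $a_t$ is concave, so $a_t+a_{k-1-t}\ge1+a_{k-1}$. The same lemma gives the limit. □

## 5. MEASURES WITH A CUTOFF

We now close this factor of two, asymptotically, for the policies $\pi_\epsilon$. Define

$$\kappa(\epsilon)=\frac{(1-2\epsilon)^2}{1-\epsilon+\sqrt{\epsilon(1-\epsilon)}}.$$

For $0<\epsilon<1/2$, put

$$\delta=1-2\epsilon,\qquad\omega=\frac{1-\epsilon}{\epsilon},\qquad x=\frac1{1+\sqrt\omega}<\frac12.$$

Let $\xi_t=1$ if the action at rank $t$ is an expansion, and $\xi_t=-1$ otherwise. Then $\Lambda_t=\omega^{\xi_t}$. For the null user, $\xi_t=1$ with probability $\epsilon$. Let $S_j$ denote a sum of $j$ independent steps with this law.

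The *reflected walk* takes the same steps, but stays put whenever it would fall below 0. It is positive recurrent, with stationary mass $1-1/\omega$ at 0. In Lemma 1, $\log_\omega W_t$ is this walk. The process $W_t$ has drift $\delta$ when the walk is at 0 and no drift elsewhere, so

$$b_{t+1}=\delta\,\Pr(\text{the reflected walk is at 0 at time }t).\tag{4}$$

Letting $t\to\infty$ gives the first identity below, and the others follow by direct calculation:

$$\mathcal L=\delta(1-1/\omega),\qquad\kappa=(1-x)\mathcal L,\qquad(\omega-1)x^2=1-2x.\tag{5}$$

### 5.1 Upper Bound

The proof treats the most popular documents differently from the rest. We first bound a single profile for an arbitrary division of its relevant documents into two classes.

**LEMMA 3.** *Let $0<\epsilon<1/2$. Fix a tree and a profile, and mark $M$ of the profile's relevant documents. Let $N_t$ count its unmarked relevant documents in the first $t$ ranks. For $i\in\{0,1\}$,*

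$$\mathbb E_rX_t\le\omega^i\mathcal L\Big(\sum_{j=0}^{M-1}\Pr(S_j\ge i)+\mathbb E_0N_{t-1}\Big)+e_t.$$

*The terms $e_t$ depend on neither $i$ nor the marks. For every $K$ they satisfy $\sum_{t\le K}e_t\le C_\epsilon\sum_{t\le K}\mathbb E_0X_t$, where $C_\epsilon$ depends only on $\epsilon$.*

PROOF. Let $Y_t=\sum_{s\le t}X_s\xi_s$, so that $Z_t=\omega^{Y_t}$. For integers $y$, define

$$\phi(y)=\begin{cases}\omega^y-1-(1-1/\omega)y,&y\ge0,\\0,&y<0,\end{cases}\qquad\Phi_i(y)=\omega^i\phi(y-i).$$

The first expression for $\phi$ also vanishes at $y=-1$. Using $\mathbb E\,\omega^{S_1}=1$ and $\mathbb ES_1=-\delta$, we obtain

$$\mathbb E\,\Phi_i(y+S_1)-\Phi_i(y)=\omega^i\mathcal L\cdot\mathbf 1[y\ge i].\tag{6}$$

We also have $\Phi_i\ge0$, $\Phi_i(0)=0$, and $\omega^y\le\Phi_i(y)+\omega(1+y^+)$. By (1),

$$\mathbb E_rX_t\le\mathbb E_0\Phi_i(Y_{t-1})+e_t,\qquad e_t:=\omega\,\mathbb E_0\big[X_t(1+Y_{t-1}^+)\big].$$

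To bound the first term, let $H(y,n)=\mathbb E\,\Phi_i(y+S_n)$. By (6), $H(y,n)\ge\Phi_i(y)$. Let $M_t$ be the number of marked documents not shown in the first $t$ ranks. Consider the process $H(Y_t,M_t)$ under the null user.

- It starts at $H(0,M)=\omega^i\mathcal L\sum_{j<M}\Pr(S_j\ge i)$, by (6).
- A non-relevant document leaves it unchanged.
- A marked document leaves its conditional expectation unchanged, since $\mathbb E\,H(y+S_1,n-1)=H(y,n)$.
- An unmarked relevant document raises its conditional expectation by at most $\omega^i\mathcal L$, by (6).

Together these give the claimed bound on $\mathbb E_0\Phi_i(Y_{t-1})$.

To bound the $e_t$, generate the null user's actions from two independent sequences. Use one for the documents relevant to $r$, with partial sums $S_j$, and the other for all remaining documents. Let $E$ be the event that a relevant document appears in the first $K$ ranks. This event depends only on the second sequence, and

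$$\sum_{t\le K}X_tY_{t-1}^+\le\mathbf 1_E\sum_{j\ge0}S_j^+.$$

The walk has bounded steps and negative drift, so $\mathbb ES_j^+$ decays exponentially in $j$. Also $\Pr(E)\le\sum_{t\le K}\mathbb E_0X_t$. We can therefore take $C_\epsilon=\omega\big(1+\sum_j\mathbb ES_j^+\big)$. □

**THEOREM 4.** *For $0\le\epsilon<1/2$, every modular measure with cutoff $k$ satisfies $\rho(U,\pi_\epsilon)\le\kappa(\epsilon)k+O_\epsilon(1)$.*

PROOF. For $\epsilon=0$, Corollary 1 gives $\rho\le k$. So assume $\epsilon>0$. Fix $K\le\min(k,|\mathcal D|)$, and let $\Sigma=\sum_{t\le K}u_t$ and $\theta=u_K$.

We may discard profiles with $P(r)w_r=0$. In each remaining profile, mark each relevant document $d$ with probability $(1-\theta/u(d))^+$, independently of the user's actions. The tree does not see these marks.

Let $\langle\cdot\rangle$ denote expectation over the marks, followed by summation over profiles with weights $P(r)w_r$. Then

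$$\langle M\rangle=\sum_d(u(d)-\theta)^+=\Sigma-K\theta,$$

$$\langle\mathbb E_0N_t\rangle=\mathbb E_0\sum_{s\le t}\min(u(\sigma_s),\theta)\le t\theta,$$

$$\Big\langle\sum_{t\le K}\mathbb E_0X_t\Big\rangle\le\Sigma.$$

Let $\ell=\lfloor xK\rfloor$. Apply Lemma 3 with $i=1$ at ranks $t\le\ell$ and with $i=0$ at ranks $\ell<t\le K$, and sum over these ranks.

The marked documents contribute

$$\mathcal L\sum_{j<M}\Big(\ell\,\omega\Pr(S_j\ge1)+(K-\ell)\Pr(S_j\ge0)\Big).$$

Reflecting paths gives $\Pr(S_j=-y)=\omega^y\Pr(S_j=y)$, and hence $\omega\Pr(S_j\ge1)\le\Pr(S_j\le-1)$. Since $\ell\le K-\ell$, each bracket is at most $K-\ell\le(1-x)K+1$. After averaging, the marked documents contribute at most $(\kappa K+1)(\Sigma-K\theta)$.

The unmarked documents contribute, after averaging, at most

$$\mathcal L\theta\left[\binom K2+(\omega-1)\binom\ell2\right]\le\frac{\mathcal L\theta K^2}{2}\big(1+(\omega-1)x^2\big)=\kappa K\cdot K\theta,$$

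where the equality uses (5).

Adding the error terms gives $\sum_{t\le K}h_t\le(\kappa k+1+C_\epsilon)\sum_{t\le K}u_t$. Multiplying by $f(K)-f(K+1)$ and summing, as in Theorem 1, completes the proof. □

### 5.2 Lower Bound

Flat queries give Prec@k a ratio of only about $\mathcal Lk/2$. To do better, we add a few documents that each test many intents at once.

**THEOREM 5.** *Fix $0\le\epsilon<1/2$, and let $U$ be Prec@k, DCG@k or nDCG@k. There is a sequence of queries on which $U(\mathrm{DM})/U(\mathrm{SM})\ge(\kappa(\epsilon)-o(1))k$. Consequently,*

$$\lim_{k\to\infty}\frac{\rho(U,\pi_\epsilon)}{k}=\kappa(\epsilon).$$

PROOF. We use $m$ equally likely intents, each with $k$ private relevant documents. The nDCG normalizer is then constant, so we may take $w\equiv1$. Some of the intents form $G$ disjoint groups of size $s$. Each group has one further document, its *hub*, which is relevant to exactly its members.

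We will have $G=\Theta(k/\ln k)$. Both discounts then satisfy $\sum_{t\le T}f(t)=(1+o(1))Tf(k)$ for $T=G$ and for $T=k$. Hence

$$U(\mathrm{SM})\le(1+o(1))f(k)\frac{Gs+k}{m},\qquad U(\mathrm{DM})\ge f(k)\sum_{t\le k}h_t.\tag{7}$$

*The case $\epsilon=0$.* Take $G=s=\lfloor k/\ln k\rfloor$ and $m=Gs$. DM shows hubs until one is expanded. It then shows private documents of that group until one is expanded, and afterwards shows only relevant documents. At most $G+s=o(k)$ of the first $k$ results are non-relevant. By (7), the ratio is at least $(1-o(1))k$.

*The case $\epsilon>0$.* Let $\mu=\sqrt\omega-1$, $s=\lceil\ln k\rceil$ and $G=\lfloor\mu k/s\rfloor$. Add $k$ ungrouped intents, so that $m=Gs+k=(\sqrt\omega+o(1))k$.

Define the *level* of an intent as the sum of $\xi_t$ over the displayed documents relevant to it. Its posterior probability is proportional to $\omega^{\text{level}}$. For large $k$ we have $s>\omega$, so DM begins by showing all $G$ hubs. After that, it always shows a private document of an intent at the highest level.

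Let $R_t$ be the highest level after $t$ ranks. By (1),

$$h_{t+1}=\frac1m\,\mathbb E_0\,\omega^{R_t}\qquad\text{for }G\le t<k.$$

Let $n_t$ count the intents at level at least 1. Under the null user, the process after the hubs has two phases.

- *Phase 1 lasts while $n_t\ge2$.* At most one intent is above level 1, and $R_t-1$ moves as the reflected walk. Each step at which the walk stays put reduces $n_t$ by one. The process $\omega^{R_t}$ has drift $\omega\delta$ when the walk is at 0, and no drift elsewhere.
- *Phase 2 follows.* At most one intent is above level 0, and an untouched ungrouped intent is always available. Thus $R_t$ moves as the reflected walk. The process $\omega^{R_t}$ has drift $\delta$ when the walk is at 0, and no drift elsewhere.

The number of expanded hubs is binomial, so $n_G/k\to\epsilon\mu$ in probability. By the ergodic theorem, the reflected walk is at 0 for a limiting fraction $1-1/\omega$ of its steps. It stays put for a limiting fraction $(1-\epsilon)(1-1/\omega)=\delta$. Since $G=o(k)$, the end time of Phase 1, divided by $k$, converges in probability to $\epsilon\mu/\delta=x$.

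Fix $y\in(0,1)$. By (5), the drift accumulated up to time $\lfloor yk\rfloor$, divided by $k$, converges in probability to

$$\mathcal L\big(\omega\min(y,x)+(y-x)^+\big).$$

This normalized drift is bounded by $\omega$, so its expectation has the same limit. The expected drift is a lower bound on $\mathbb E_0\,\omega^{R_{\lfloor yk\rfloor}}$. Fatou's lemma and (5) now give

$$\liminf_{k\to\infty}\frac m{k^2}\sum_{t\le k}h_t\ge\mathcal L\int_0^1\big(y+(\omega-1)\min(y,x)\big)\,dy=\mathcal L(\sqrt\omega-1+x)=\sqrt\omega\,\kappa.$$

By (7) and $m=Gs+k=(\sqrt\omega+o(1))k$, the ratio is at least $(\kappa-o(1))k$. Theorem 4 supplies the matching upper bound. □

## 6. EVALUATING THE BOUNDS

For $\pi_\epsilon$, the formula of Theorem 3 has a closed form. The first return time of the reflected walk to 0 has generating function

$$(1-\epsilon)z+\tfrac12\Big(1-\sqrt{1-4\epsilon(1-\epsilon)z^2}\Big).$$

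Combining this with (4) and the renewal equation gives

$$\rho(\mathrm{RBP},\pi_\epsilon)=1+\frac{2(1-2\epsilon)\gamma}{1-2(1-\epsilon)\gamma+\sqrt{1-4\epsilon(1-\epsilon)\gamma^2}}.$$

The formula also holds at $\epsilon=0$ and $\epsilon=1/2$, where it equals $1/(1-\gamma)$ and $1$.

**Table 1: Limits of adaptivity under $\pi_\epsilon$.**

| $\epsilon$ | 0 | 0.1 | 0.25 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| Exact ratio for RBP, $\gamma=0.8$ | 5 | 3.93 | 2.54 | 1.48 | 1 |
| $\kappa(\epsilon)$ | 1 | 0.533 | 0.211 | 0.037 | 0 |
| $\kappa(\epsilon)/\mathcal L$ | 1 | 0.750 | 0.634 | 0.551 | $\to1/2$ |

The last row moves from 1 to 1/2, so neither constant in Corollary 1 can be improved uniformly over policies. The leading constant is also very sensitive to small amounts of noise: $\kappa(\epsilon)=1-\sqrt\epsilon+O(\epsilon)$.

Theorem 1 applies to individual queries as well. In the five-intent example of [3], the largest marginals are 0.4, 0.4, 0.2 and 0.2. From these alone, it bounds the DCG@4 of every tree by 1.93 under noiseless clicks. The tree given in [3] scores 1.52, and the best static ranking scores 0.84.

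## 7. DISCUSSION AND FUTURE WORK

The bound of Theorem 1 needs only the marginal relevances and the response distributions $Q_0$ and $Q_1$. A system can therefore limit the possible benefit of dynamic ranking before it models any dependence between documents. Since any finite action set is allowed, the same bound covers signals such as quantized dwell time.

Some questions remain open. For Prec@k, our results determine the ratio at a fixed $k$ only within a factor of two, and they determine the leading constant only for symmetric noise. We have not treated graded relevance, average precision, or users whose behavior depends on rank or on earlier results.

## 8. CONCLUSIONS

We studied the largest improvement that feedback can bring over a static ranking, for binary relevance and conditionally independent user actions. A kernel built from total variation distances bounds every ranking tree under every modular measure. It gives the exact adaptivity ratio for summable log-convex discounts. A finer analysis gives the exact leading constant for Prec@k, DCG@k and nDCG@k under symmetric noise. In both settings, DynamicMyopic approaches the limit on suitable queries.
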